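\documentclass[notitlepage,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{construction}{Construction}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\noi}{\noindent}
\newcommand{\qed}{\hfill$\Box$}

\title{Cube-Root Fluctuations of a Finite State Many Player Game\\ at a Binding Capacity}
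\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an $n$-player game on a finite state space in which every state has a capacity and the occupants of an overcrowded state pay a fine that diverges with $n$. The transition rates lie in a compact subset of $(0,\infty)$, their cost is separable and strongly convex, the other costs are Lipschitz and monotone, and the capacities are strictly feasible. For fines of size $e^{o(n)}$ we prove that the Markov Nash equilibrium converges to the mean field game with density constraints, and that the limits of the expected fines are its prices. Suppose further that only one capacity binds, with interior limiting rates and no terminal price, and that the fine is steep on the scale $n^{-2/3}$ and has size $e^{o(n^{1/3})}$. Then, at most times at which the price is positive, the players leave of order $n^{1/3}$ places free, and the rescaled number of free places converges to the Ferrari--Spohn diffusion, whose marginal density is a squared Airy function. In this setting, for fines proportional to the overflow, the growth conditions are also necessary.

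\medskip
\noi{\bf Keywords:} Mean field games, density constraints, fluctuations, Ferrari--Spohn diffusion, Markov chains
\end{abstract}

\noi{\bf AMS Classification:} 91A16, 91A06, 91A15, 60J27, 60F17, 93E20

\section{Introduction}

We study $n$ players who move among $d$ states in continuous time. Every player observes the positions of the others and chooses its own transition rates. State $x$ has room for $nc_x$ players, and whenever it holds more, each of its occupants is fined. A basic example is a fine equal to the number of players in excess. In this example one move changes the running cost of the others by $1$ rather than by $1/n$, so the interaction is not weak. We identify the limit of the Nash equilibrium and its fluctuations at a binding capacity. We then show that our conditions on the size of the fine are sharp.

Mean field games (MFGs) were introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e, and Caines \cite{HMC}. Cardaliaguet, Delarue, Lasry, and Lions \cite{CDLL} proved that closed-loop equilibria converge when the master equation has a smooth solution, and Delarue, Lacker, and Ramanan \cite{DLR} obtained the central limit theorem. The finite state model is due to Gomes, Mohr, and Souza \cite{GMS}. For that model, Bayraktar and Cohen \cite{BC}, whose paper is our starting point, and independently Cecchin and Pelino \cite{CP} showed that the empirical measure has Gaussian fluctuations of order $n^{-1/2}$. Convergence has since been proved without the master equation, by compactness for bounded continuous costs \cite{Lacker}, and by estimates on the Nash system for smooth monotone costs \cite{CJR}. Cardaliaguet \cite{Car} treated couplings that become singular slowly with $n$. These results do not cover the fines considered here.

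MFGs with density constraints were proposed by Santambrogio \cite{San}. Cardaliaguet, M\'esz\'aros, and Santambrogio \cite{CMS} explained why the constraint cannot simply be read as an infinite cost paid by negligible agents. They obtained a system with a price on the saturated set, and showed that it is a limit of penalized MFGs. Daudin \cite{Dau} proved a many particle limit for a cooperative problem with a constraint on the empirical measure. To our knowledge, the price had not been derived from Nash equilibria of finitely many players, and the fluctuations of such equilibria at the constraint were unknown.

We prove three results for games with rates in a compact subset of $(0,\infty)$, separable strongly convex control costs, monotone couplings, and strictly feasible capacities. Theorem \ref{thm1} is the convergence to the constrained MFG. The fine may be discontinuous and non-monotone, and it may be as large as $e^{o(n)}$. Theorem \ref{thm2}, the main result, concerns a single binding capacity, with interior limiting rates and no terminal price. For a fine that is steep on the scale $n^{-2/3}$ and has size $e^{o(n^{1/3})}$, the number of free places at a typical time with positive price $p$ is asymptotically distributed as
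\[
\Big(\frac{\sigma^4\,n}{2\gamma p}\Big)^{1/3}\xi,\qquad\text{where $\xi$ has density }\ \frac{\Ai(z-\omega)^2}{\Ai'(-\omega)^2},\quad z>0.
\]
Here $-\omega=-2.338\ldots$ is the first zero of the Airy function, $\sigma^2$ is the traffic into and out of the state, and $\gamma$ measures the response of this traffic to incentives. The convergence holds for the whole process on the time scale $n^{-1/3}$, and the limit does not depend on the fine. Thus the equilibrium replaces the $\sqrt n$ Gaussian fluctuations of \cite{BC,CP} by one-sided fluctuations of order $n^{1/3}$. Theorem \ref{thm3} shows that in this setting, for the fine $K_n(\eta_x-c_x)^+$, the first result holds if and only if $1\ll K_n\le e^{o(n)}$, and both hold if and only if $n^{2/3}\ll K_n\le e^{o(n^{1/3})}$. The basic example has $K_n=n$.

The limit process was found by Ferrari and Spohn \cite{FS} for Brownian motion conditioned to stay above a curved barrier, and Ioffe, Shlosman, and Velenik \cite{ISV} derived it from area-tilted random walks. The scale $n^{1/3}$ was found by Kim and Randhawa \cite{KR} for a queue in which a single firm sets prices dynamically. These models come with a Gibbs measure or a single objective. Our game has neither, and we do not assume that it has a potential.

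The main difficulty is that a player near the capacity can trigger the fine and so alter the behavior of all the others. We bound this influence by applying It\^o's formula to $V\log V$, where $V$ is the value function. The size of the fine then enters only through its logarithm. This is a version of the principle that few players can be pivotal \cite{AS}; see \cite{Lacker} for a related averaging argument. Next, we use the Lasry--Lions duality to compare the equilibrium with an auxiliary flow that has the same noise and respects the capacity. This bounds a quadratic functional of the equilibrium from above. An argument with occupation measures, in the spirit of \cite{CRT}, bounds it from below by the first eigenvalue of the Airy operator. The two bounds agree, which determines the limit.

Section \ref{sec2} contains the model and the convergence theorem. Section \ref{sec3} treats the fluctuations, and Section \ref{sec4} the necessity of the growth conditions.

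\subsection{Notation}
Let $d\ge2$, $[d]=\{1,\dots,d\}$, and $e_{xy}=e_y-e_x$, where $(e_x)$ is the standard basis of $\R^d$. The simplex of probability vectors is $\calP$, and $\calP^n=\calP\cap n^{-1}\mathbb Z^d$. The sum $\sum_{x,y}$ runs over ordered pairs of distinct states. For $v\in\R^d$ we put $\Delta_{xy}v=v_y-v_x$ and $\osc v=\max_{x,y}\Delta_{xy}v$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_\infty$ is its supremum over $[0,T]$. The constant $C$ does not depend on $n$ and may vary between lines. Estimates are meant for large $n$. A quantity is {\it negligible} if it is $O(n^{-j})$ for every $j$.

\section{The $n$-player game and the MFG}\label{sec2}

\subsection{The stochastic model}
Fix a horizon $T>0$, capacities $c\in(0,1]^d$, and bounds $0<a_-<a_+<\infty$. The initial states of the players are independent with law $\mu_0$, and $\mu^n(t)\in\calP^n$ is the empirical measure of all $n$ players. A player in state $x$ chooses rates $a_{xy}\in[a_-,a_+]$, $y\ne x$, and pays the running cost
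\[
\sum_{y\ne x}\ell_{xy}(a_{xy})+f_x(\mu^n(t))+\pi^n_x(\mu^n(t)).
\]
If it is in state $x$ at time $T$, it also pays $g_x(\mu^n(T))$. The {\it fine} $\pi^n:\calP^n\to\R_+^d$ is any function such that $\pi^n_x(\eta)=0$ whenever $\eta_x\le c_x$. We measure its size and steepness by
\[
\Lambda_n:=\log\big(3+\max_\eta\|\pi^n(\eta)\|\big),\qquad
\underline\pi^n(\eps):=\min\{\pi^n_x(\eta):x\in[d],\ \eta\in\calP^n,\ \eta_x\ge c_x+\eps\},
\]
with $\min\emptyset=\infty$. The following assumption is in force throughout.

\begin{assumption}\label{ass1}
\begin{enumerate}
\item (convexity) $\ell_{xy}\in C^3([a_-,a_+])$ and $\ell_{xy}''>0$.
\item (monotonicity) The maps $f,g:\calP\to\R^d$ are Lipschitz. For all $\eta,\eta'$, $(\eta-\eta')\cdot(f(\eta)-f(\eta'))\ge0$, and likewise for $g$.
\item (strict feasibility) The coordinates of $\mu_0$ are positive. There are measurable rates $a^\circ_{xy}(t)\in[a_-,a_+]$ such that the solution of $\dot\nu^\circ=\sum_{x,y}\nu^\circ_xa^\circ_{xy}e_{xy}$, $\nu^\circ(0)=\mu_0$, satisfies $\nu^\circ_x(t)<c_x$ for all $x\in[d]$ and $t\in[0,T]$.
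\end{enumerate}
\end{assumption}
Adding constants to the costs changes nothing of substance, so we take $\ell_{xy}\ge0$, $f_x\ge0$, and $g_x\ge1$ in the proofs.

\subsection{The HJB equation}
For $w\in\R$ and $a\in[a_-,a_+]$ set
\[
H_{xy}(w):=\min_{a\in[a_-,a_+]}\{aw+\ell_{xy}(a)\},\qquad G_{xy}(a,w):=aw+\ell_{xy}(a)-H_{xy}(w).
\]
The minimizer $a^*_{xy}=H'_{xy}$ is nonincreasing and Lipschitz. Where it is interior, it solves $\ell'_{xy}(a)=-w$. The function $G_{xy}$ is convex in $w$, and
\begin{equation}\label{G}
G_{xy}(a,w)\ge|a-a^*_{xy}(w)|^2/C,\qquad G_{xy}(a^*_{xy}(w+w'),w)\le C|w'|(|w'|\wedge1).
\end{equation}
The first bound is strong convexity. The left side of the second equals $\int_0^{w'}(a^*_{xy}(w+s)-a^*_{xy}(w+w'))ds$.

The value $V^n_x(t,\eta)$ of a player in state $x$, for $\eta\in\calP^n$ with $\eta_x>0$, solves
\begin{equation}\label{HJB}\tag{\textbf{HJB(n)}}
\begin{split}
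-\partial_tV^n_x(t,\eta)={}&\sum_{y,z}(n\eta_y-\1_{\{y=x\}})\,a^*_{yz}(D^n_{yz}(t,\eta))\big[V^n_x(t,\eta+\tfrac1ne_{yz})-V^n_x(t,\eta)\big]\\
&+\sum_{y\ne x}H_{xy}(D^n_{xy}(t,\eta))+f_x(\eta)+\pi^n_x(\eta),\qquad V^n_x(T,\eta)=g_x(\eta),
\end{split}
\end{equation}
where $D^n_{xy}(t,\eta):=V^n_y(t,\eta+\frac1ne_{xy})-V^n_x(t,\eta)$ and terms with a zero coefficient are omitted. This is the system of \cite{GMS,BC}, with the reference player counted in $\eta$. It is a finite system of ordinary differential equations whose right side is locally Lipschitz and has linear growth, so it has a unique solution. By the usual verification argument, the feedback $a^*_{xy}(D^n_{xy})$ is a symmetric Markov Nash equilibrium with cost $V^n$. In particular, $1\le V^n_x\le Ce^{\Lambda_n}$.

From now on the players use this equilibrium. Set
\[
a^n_{xy}(t):=a^*_{xy}(D^n_{xy}(t,\mu^n(t))),\qquad J^n_{xy}:=\mu^n_xa^n_{xy},\qquad u^n(t):=V^n(t,\mu^n(t)),
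\]
with the conventions $V^n_x=1$ and $a^n_{xy}=a_-$ when state $x$ is empty. We abbreviate $\pi^n(\mu^n(t))$ to $\pi^n$. The process $\mu^n$ jumps by $e_{xy}/n$ at rate $nJ^n_{xy}$, so that
\[
d\mu^n=\sum_{x,y}J^n_{xy}e_{xy}\,dt+dM
\]
for a martingale $M$ that starts at zero. The inequalities of Doob and Bernstein give, for $\eps\le1$,
\begin{equation}\label{M}
\E\|M\|_\infty^2\le C/n,\qquad\PP(\|M\|_\infty>\eps)\le Ce^{-n\eps^2/C}.
\end{equation}
The same bounds hold for $\|\mu^n(0)-\mu_0\|$.

Let $3\kappa$ be the minimum of $a_-/(da_+)$ and the coordinates of $\mu_0$. A coordinate below $3\kappa$ has nonnegative drift, whatever the rates. Hence deterministic flows from $\mu_0$ have all coordinates at least $3\kappa$. By \eqref{M}, outside an event of probability $Ce^{-n/C}$ the coordinates of $\mu^n$ stay above $2\kappa$. Likewise, they stay above $\kappa$ if the game is started from a point $(t_0,\eta)$ with $\min_x\eta_x\ge2\kappa$. When $\Lambda_n=o(n)$, these exceptional events contribute negligible amounts to all the expectations below.

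\subsection{The MFG with capacities}
A {\it solution of the constrained MFG} is a triple $(\mu,u,P)$, where $P=(P_x)$ is a vector of finite nonnegative measures on $[0,T]$, the function $u$ is bounded, and
\begin{equation}\label{MFG}\tag{\textbf{MFG}}
\begin{cases}
\dot\mu=\sum_{x,y}\mu_xa_{xy}e_{xy},\quad\mu(0)=\mu_0,\qquad a_{xy}(t):=a^*_{xy}(\Delta_{xy}u(t)),\\[2pt]
u_x(t)=g_x(\mu(T))+\int_t^T\big[\sum_{y\ne x}H_{xy}(\Delta_{xy}u)+f_x(\mu)\big]ds+P_x([t,T]),\\[2pt]
\mu_x\le c_x,\qquad\int_{[0,T]}(c_x-\mu_x)\,dP_x=0.
\end{cases}
\end{equation}
This is the finite state form of the system in \cite{CMS}. We call $P$ the {\it price}.

\begin{lemma}\label{lem_ex}
The system \eqref{MFG} has a solution.
\end{lemma}
{\bf Proof.} We penalize, as in \cite{CMS}. By Schauder's theorem, the unconstrained forward-backward system with running cost $f_x(\eta)+j(\eta_x-c_x)^+$ has a solution $(\hat\mu^j,\hat u^j)$. Put $\hat p^j_x=j(\hat\mu^j_x-c_x)^+$. The definition of $H$ and strict feasibility give
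\[
\frac d{dt}\big[(\hat\mu^j-\nu^\circ)\cdot\hat u^j\big]\le C-(\hat\mu^j-\nu^\circ)\cdot\hat p^j\le C-\|\hat p^j\|/C.
\]
The bracket vanishes at $0$ and is bounded at $T$, so $\int_0^T\|\hat p^j\|dt\le C$ uniformly in $j$. By Gr\"onwall's inequality, the $\hat u^j$ are uniformly bounded and have uniformly bounded variation. Along a subsequence, $\hat\mu^j\to\mu$ uniformly, $\hat u^j\to u$ pointwise, and $\hat p^jdt\to P$ weakly. The first two lines of \eqref{MFG} pass to the limit, after $u$ is modified on a countable set. The third follows from $\int(\hat\mu^j_x-c_x)^+dt\le C/j$ and $\int(c_x-\hat\mu^j_x)\hat p^j_x\,dt\le0$. \qed

\subsection{The influence of a single player}
In this subsection $\Lambda_n=o(n)$. For $y\ne z$ with $\mu^n_y(t)>0$, let $Z^{yz}(t):=V^n(t,\mu^n(t)+\frac1ne_{yz})-u^n(t)$ be the change in the values caused by one move. Define
\[
\zeta:=\max_{x,y,z}|Z^{yz}_x|,\qquad\chi:=\frac{\zeta^2}{\|u^n\|+\zeta}.
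\]
Along the play, $D^n_{xy}=\Delta_{xy}u^n+Z^{xy}_y$. Thus \eqref{HJB} gives
\begin{equation}\label{un}
du^n_x=-\Big[\sum_{y\ne x}H_{xy}(\Delta_{xy}u^n)+f_x(\mu^n)+\pi^n_x+r_x\Big]dt+d(\text{martingale}),
\end{equation}
where, if no state is empty,
\[
r_x=\sum_{y\ne x}\big[H_{xy}(\Delta_{xy}u^n+Z^{xy}_y)-H_{xy}(\Delta_{xy}u^n)-a^n_{xy}Z^{xy}_x\big],\qquad\text{so that }\ \|r\|\le C\zeta.
\]
If some state is empty, \eqref{un} defines $r$, and $\|r\|\le Cne^{\Lambda_n}$.

\begin{lemma}\label{lem_inf}
Start the game from $(t_0,\eta)$ with $\min_x\eta_x\ge2\kappa$, and let $\Pi:=1+\E\int_{t_0}^T\|\pi^n\|dt$. Then, uniformly in $(t_0,\eta)$,
\[
\sup_{t\ge t_0}\E\|u^n(t)\|\le C\Pi,\qquad\E\int_{t_0}^T\chi\,dt\le C\frac{\Lambda_n}n\,\Pi,\qquad\E\int_{t_0}^T\zeta\,dt\le C\sqrt{\frac{\Lambda_n}n}\,\Pi.
\]
\end{lemma}
{\bf Proof.} Let $\iota=\E\int_{t_0}^T\zeta\,dt$. Since $u^n_x\ge1$, taking expectations in \eqref{un} and using Gr\"onwall's inequality gives $\E\|u^n(t)\|\le C(\Pi+\iota)$. The drift in \eqref{un} therefore has $L^1(dt\otimes\PP)$ norm at most $C(\Pi+\iota)$.

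Apply It\^o's formula to $\sum_xu^n_x\log u^n_x$. This quantity is nonnegative at $t_0$ and at most $C$ at $T$. Since $1\le1+\log u^n_x\le C\Lambda_n$, the first order term is bounded in $L^1$ by $C\Lambda_n(\Pi+\iota)$. The function $v\log v$ has second derivative $1/v$, so the jump correction is at least
\[
\sum_x\sum_{y,z}nJ^n_{yz}\frac{(Z^{yz}_x)^2}{2(u^n_x+|Z^{yz}_x|)}.
\]
This is nonnegative, and it is at least $n\kappa a_-\chi/2$ when all coordinates of $\mu^n$ exceed $\kappa$. Hence $\E\int\chi\,dt\le C(\Lambda_n/n)(\Pi+\iota)$. By the Cauchy--Schwarz inequality,
\[
\iota\le\Big(\E\int\chi\,dt\Big)^{1/2}\Big(\E\int(\|u^n\|+\zeta)\,dt\Big)^{1/2}\le C\sqrt{\Lambda_n/n}\,(\Pi+\iota).
\]
As $\Lambda_n/n\to0$, we can absorb $\iota$ on the left, and the three bounds follow. \qed

Our remaining tool is a duality formula. Let $\nu$ and $J=(J_{xy})$ be adapted processes, bounded uniformly in $n$, such that
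\begin{equation}\label{nu}
d\nu=\sum_{x,y}J_{xy}e_{xy}\,dt+\lambda\,dM,\qquad\lambda\in\{0,1\}.
\end{equation}
For $v\in\R^d$ and rates $b_{xy}\in[a_-,a_+]$ set
\[
\calE(\nu,J,v):=\sum_{x,y}\big[J_{xy}\Delta_{xy}v-\nu_xH_{xy}(\Delta_{xy}v)\big],\qquad\calG(\nu,b,v):=\sum_{x,y}\nu_xG_{xy}(b_{xy},\Delta_{xy}v).
\]
Then
\begin{equation}\label{EG}
\calE(\nu,J,v)=\calG(\nu,b,v)-\sum_{x,y}\nu_x\ell_{xy}(b_{xy})\quad\text{if }J_{xy}=\nu_xb_{xy},
\end{equation}
and \eqref{G} gives $\calG(\mu^n,a^n,u^n)\le C\zeta(\zeta\wedge1)$. By \eqref{un} and the product rule, the drift of $(\mu^n-\nu)\cdot u^n$ is
\begin{equation}\label{drift}
\calE(\mu^n,J^n,u^n)-\calE(\nu,J,u^n)-(\mu^n-\nu)\cdot\big(f(\mu^n)+\pi^n+r\big)+(1-\lambda)\sum_{x,y}J^n_{xy}\Delta_{xy}Z^{xy}.
\end{equation}

\begin{lemma}\label{lem_bd}
For all $t\in[0,T]$ and $\eta\in\calP^n$ with $\min_x\eta_x\ge2\kappa$,
\begin{equation}\label{osc}
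\|V^n(t,\eta)\|\le C\big(1+\osc V^n(t,\eta)\big).
\end{equation}
In the game started from $\mu^n(0)$, we have $\|u^n(0)\|\le C$ outside an event of probability $Ce^{-n/C}$, and
\begin{equation}\label{apriori}
\sup_t\E\|u^n(t)\|+\E\int_0^T\|\pi^n\|dt\le C,\qquad\E\int_0^T\chi\,dt\le C\frac{\Lambda_n}n,\qquad\E\int_0^T\zeta\,dt\to0.
\end{equation}
\end{lemma}
{\bf Proof.} Start from $(t_0,\eta)$ and integrate \eqref{drift} with $\nu=\nu^\circ$ and $\lambda=0$. By \eqref{EG}, the first two terms sum to at most $C(1+\zeta)$. Strict feasibility gives $(\mu^n-\nu^\circ)\cdot\pi^n\ge\|\pi^n\|/C$. Therefore
\[
\Pi\le C+C\,\E\int_{t_0}^T\zeta\,dt+C\big|(\eta-\nu^\circ(t_0))\cdot V^n(t_0,\eta)\big|.
\]
The integral is $o(1)\Pi$ by Lemma \ref{lem_inf}, and the coordinates of $\eta-\nu^\circ(t_0)$ sum to zero. Using that lemma once more,
\[
\|V^n(t_0,\eta)\|+\Pi\le C+C\|\eta-\nu^\circ(t_0)\|\osc V^n(t_0,\eta).
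\]
This proves \eqref{osc}. If $t_0=0$ and $\eta$ is in a small fixed neighborhood of $\mu_0$, the last term can be absorbed, so $\|V^n(0,\eta)\|+\Pi\le C$. Now condition on $\mu^n(0)$ and apply Lemma \ref{lem_inf}. \qed

We call $(\nu,J)$ as in \eqref{nu} a {\it comparison flow} if there are events $\Omega_n$, with $e^{\Lambda_n}\PP(\Omega_n^c)$ negligible, on which for all $t$
\[
\nu\in\calP,\qquad\kappa\le\nu_x\le c_x,\qquad b_{xy}:=J_{xy}/\nu_x\in[a_-,a_+].
\]
We write $\E_n[\,\cdot\,]=\E[\,\cdot\,\1_{\Omega_n}]$. After shrinking $\Omega_n$, we always assume that on this event $\|u^n(0)\|\le C$ and the coordinates of $\mu^n$ stay above $2\kappa$.

\begin{lemma}\label{lem_dual}
For every solution of \eqref{MFG} and every comparison flow, up to a negligible error,
\begin{align*}
&\E_n\Big[\int_0^T\big(\calG(\mu^n,a^n,u)+\calG(\nu,b,u^n)+(\mu^n-\nu)\cdot\pi^n\big)dt+\int(\mu-\mu^n)\cdot dP\Big]\\
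&\quad\le\E_n\Big[\int_0^T\calG(\nu,b,u)\,dt+\int(\mu-\nu)\cdot dP\Big]+C\,\E_n\int_0^T\zeta\big((\zeta\wedge1)+\|\mu^n-\nu\|+1-\lambda\big)dt\\
&\qquad+C\,\E\big[\|\mu^n(0)-\nu(0)\|+\|\nu-\mu\|_\infty\|\mu^n-\mu\|_\infty\big].
\end{align*}
\end{lemma}
{\bf Proof.} The function $t\mapsto\E[\mu^n(t)-\nu(t)]$ is absolutely continuous. Integrating it by parts against the equation for $u$ gives
\begin{align*}
&\E\big[(\mu^n-\nu)(T)\cdot g(\mu(T))-(\mu^n-\nu)(0)\cdot u(0)\big]\\
&\qquad=\E\int_0^T\big[\calE(\mu^n,J^n,u)-\calE(\nu,J,u)-(\mu^n-\nu)\cdot f(\mu)\big]dt-\E\int(\mu^n-\nu)\cdot dP.
\end{align*}
Subtract this from the expected integral of \eqref{drift}. All the terms are bounded by $Cne^{\Lambda_n}$, so we may replace $\E$ by $\E_n$. On $\Omega_n$ the terms with $\ell$ in \eqref{EG} cancel, and each $\calE$ may be replaced by the corresponding $\calG$. Monotonicity gives
\[
(\mu^n-\nu)\cdot(f(\mu^n)-f(\mu))\ge-C\|\nu-\mu\|\,\|\mu^n-\mu\|,
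\]
and likewise for $g$. It remains to use $\calG(\mu^n,a^n,u^n)\le C\zeta(\zeta\wedge1)$ and $\|r\|\le C\zeta$. \qed

\subsection{Convergence of the equilibrium}

\begin{theorem}\label{thm1}
Let Assumption \ref{ass1} hold, and suppose that
\begin{equation}\label{cond1}
\Lambda_n=o(n)\qquad\text{and}\qquad\underline\pi^n(\eps)\to\infty\ \text{ for every }\eps>0.
\end{equation}
Then all solutions of \eqref{MFG} have the same flow $\mu$ and, a.e., the same rates $a$, and
\begin{equation}\label{LLN}
\E\Big[\|\mu^n-\mu\|_\infty^2+\int_0^T\|a^n-a\|^2dt\Big]\to0.
\end{equation}
The expected fines $P^n(dt):=\E[\pi^n(\mu^n(t))]dt$ have bounded mass. If $P^n\to\bar P$ weakly along a subsequence, then there is a solution $(\mu,\bar u,\bar P)$ of \eqref{MFG}, and $\E V^n(0,\mu^n(0))\to\bar u(0)$ along that subsequence. If all the rates $a_{xy}$ lie in $(a_-,a_+)$ a.e., the solution of \eqref{MFG} is unique, and the fines and the values converge along the full sequence.
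\end{theorem}
{\bf Proof.} {\bf The flow:} By \eqref{apriori}, the expected time during which $\mu^n_x\ge c_x+\eps$ is at most $C/\underline\pi^n(\eps)$, which tends to zero. If $\mu^n_x$ ever exceeds $c_x+3\eps$ while $\|M\|_\infty\le\eps/2$, then this time is at least $\eps/C$, because the drift is bounded. It follows that $\E\sup_t(\mu^n_x-c_x)^+\to0$.

Let $(\mu,u,P)$ be any solution. Since $P_x$ is carried by $\{\mu_x=c_x\}$, we get $\E_n\int(\mu-\mu^n)\cdot dP\ge-o(1)$. Apply Lemma \ref{lem_dual} with $\nu=\mu$, $b=a$, and $\lambda=0$. We have $\calG(\mu,a,u)=0$ and $(\mu^n-\mu)\cdot\pi^n\ge0$, so by \eqref{apriori},
\begin{equation}\label{gaps}
X_n:=\E\int_0^T\calG(\mu^n,a^n,u)\,dt\to0,\qquad\E\int_0^T\calG(\mu,a,u^n)\,dt\to0.
\end{equation}
From \eqref{G}, \eqref{M}, and Gr\"onwall's inequality,
\begin{equation}\label{X}
\E\Big[\|\mu^n-\mu\|_\infty^2+\int_0^T\|a^n-a\|^2dt\Big]\le C(X_n+1/n).
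\end{equation}
This proves \eqref{LLN}, and with it the uniqueness of $\mu$ and $a$.

{\bf The price:} The bound on the mass is in \eqref{apriori}. The second limit in \eqref{gaps} lets us replace $H_{xy}(\Delta_{xy}u^n)$ by $\ell_{xy}(a_{xy})+a_{xy}\Delta_{xy}u^n$ in \eqref{un}. Thus $\bar u^n:=\E u^n$ satisfies, uniformly in $t$,
\[
\bar u^n_x(t)=g_x(\mu(T))+\int_t^T\Big[\sum_{y\ne x}\big(\ell_{xy}(a_{xy})+a_{xy}\Delta_{xy}\bar u^n\big)+f_x(\mu)\Big]ds+P^n_x([t,T])+o(1).
\]
Let $\bar u$ solve this linear equation with $\bar P$ in place of $P^n$ and no error term. Along the subsequence, $P^n([t,T])\to\bar P([t,T])$ for $t=0$ and for a.e.\ $t$. By Gr\"onwall's inequality, $\bar u^n(t)\to\bar u(t)$ at these times. Jensen's inequality and \eqref{gaps} give $\calG(\mu,a,\bar u)=0$ a.e., so the first two lines of \eqref{MFG} hold. The third follows from
\[
\int(c_x-\mu_x)\,dP^n_x\le\E\int_0^T(\mu^n_x-\mu_x)\pi^n_x\,dt,
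\]
since the above application of Lemma \ref{lem_dual} also shows that the right side tends to zero.

{\bf Uniqueness:} If the rates are interior, then $\Delta_{xy}u=-\ell'_{xy}(a_{xy})$ a.e.\ for every solution. Subtracting the equations for two solutions shows that the signed measure $P_x-\bar P_x$ does not depend on $x$. Since $\sum_xc_x>1$, every time has a neighborhood in which some state is below its capacity. Hence $P=\bar P$, and then $u=\bar u$. \qed

\section{Fluctuations at a binding capacity}\label{sec3}

We now restrict the limiting solution. The next assumption does not involve the fines. By the last step of the preceding proof, it implies that the solution is unique.

\begin{assumption}\label{ass2}
A solution of \eqref{MFG} has the following properties.
\begin{enumerate}
\item (one bottleneck) $\mu_x(t)<c_x$ for all $x\ne1$ and $t\in[0,T]$.
\item (interior rates) The rates $a_{xy}(t)$ stay in a compact subset of $(a_-,a_+)$.
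\item (price) $P_1\ne0$ and $P_1(\{T\})=0$.
\end{enumerate}
\end{assumption}
Let $\calK:=\{t:\mu_1(t)=c_1\}$. A move from $x$ to $y$ changes the number of free places in state $1$ by $\theta_{xy}:=\1_{\{x=1\}}-\1_{\{y=1\}}$. Define the functions of time
\[
\sigma^2:=\sum_{x,y}\theta_{xy}^2\mu_xa_{xy},\qquad\gamma:=\sum_{x,y}\frac{\theta_{xy}^2\mu_x}{\ell''_{xy}},\qquad\sigma_n^2:=\sum_{x,y}\theta_{xy}^2J^n_{xy},
\]
where from now on $\ell''_{xy}$ stands for $\ell''_{xy}(a_{xy}(t))$. All three lie between positive constants.

\begin{lemma}\label{lem_reg}
Under Assumption \ref{ass2}, the functions $u,a,\sigma,\gamma$ are Lipschitz, and $P_1(dt)=p(t)dt$, where $p$ is the product of $\1_\calK$ and a nonnegative continuous function. For a.e.\ $t\in\calK$, $c_1-\mu_1(t+s)=o(s^2)$ as $s\to0$.
\end{lemma}
{\bf Proof.} For $x\ne1$ we have $P_x=0$, so $u_x$ is Lipschitz. Write $-\dot\mu_1=\Gamma(t,u_1(t))$, where
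\[
\Gamma(t,w):=\sum_{y\ne1}\big[\mu_1a^*_{1y}(u_y-w)-\mu_ya^*_{y1}(w-u_y)\big]
\]
is Lipschitz and nondecreasing in $w$. At $t\in\calK\cap(0,T)$ the function $\mu_1$ has a maximum, so $\Gamma(t,u_1(t))\le0\le\Gamma(t,u_1(t+))$. Since $u_1(t+)\le u_1(t)$, both values vanish.

For $s\le t$ in $\calK\cap(0,T)$ it follows that $|\Gamma(s,u_1(s))-\Gamma(s,u_1(t+))|\le C(t-s)$. Because the rates are interior, the slope of $\Gamma(s,\cdot)$ is bounded below by a positive constant on a neighborhood of $u_1(s)$ of fixed size. As $u$ is bounded, we get $|u_1(s)-u_1(t+)|\le C(t-s)$, and so $P_1([s,t])\le C(t-s)$. The measure $P_1$ is carried by $\calK\cap(0,T)$, so it has a bounded density $p$. The Lipschitz properties follow.

By the chain rule, $\ddot\mu_1-\gamma p$ agrees a.e.\ with a continuous function. Finally, $\dot\mu_1=\ddot\mu_1=0$ a.e.\ on $\calK$. This gives the form of $p$ and the last claim. \qed

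Let $I:=\{t\in(0,T):p(t)>0\}$. For $t\in I$ and $z>0$ put
\[
k(z):=\frac{\Ai'(z-\omega)}{\Ai(z-\omega)},\qquad\rho(t):=\Big(\frac{\sigma^4(t)}{2\gamma(t)p(t)}\Big)^{1/3},\qquad\beta(t,z):=\frac{\sigma^2(t)}{\rho(t)}\,k\Big(\frac z{\rho(t)}\Big),
\]
and set $\beta(t,z)=0$ for $z\le0$. We use the following standard properties of the Airy function:
\begin{equation}\label{airy}
\begin{gathered}
k'(z)=z-\omega-k(z)^2<0,\qquad|k'(z)|\le C(1+z^{-2}),\\
k(z)\sim1/z\ \text{ as }z\to0,\qquad k(z)\sim-\sqrt z\ \text{ as }z\to\infty.
\end{gathered}
\end{equation}
For $t\in I$, the {\it Ferrari--Spohn diffusion} $(S_t(s))_{s\ge0}$ is the stationary solution on $(0,\infty)$ of
\begin{equation}\label{FS}
dS_t(s)=\beta(t,S_t(s))\,ds+\sigma(t)\,d\calW(s),
\end{equation}
where $\calW$ is a standard Brownian motion. It is reversible and has a spectral gap, and $S_t(s)/\rho(t)$ has density $\Ai(z-\omega)^2/\Ai'(-\omega)^2$; see \cite[Section 1.2]{ISV}. The mean of this density is $2\omega/3$.

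The number of free places in state $1$ is $n^{1/3}S^n(t)$, where
\[
S^n(t):=n^{2/3}\big(c_1-\mu^n_1(t)\big).
\]
Processes are extended outside $[0,T]$ by their values at the endpoints.

\begin{theorem}\label{thm2}
Let Assumptions \ref{ass1} and \ref{ass2} hold, and suppose that
\begin{equation}\label{cond2}
\Lambda_n=o(n^{1/3})\qquad\text{and}\qquad\underline\pi^n(\eps n^{-2/3})\to\infty\ \text{ for every }\eps>0.
\end{equation}
\begin{enumerate}
\item[a.] For every bounded continuous function $\Phi$ on the Skorokhod space $\mathcal D(\R_+,\R)$,
\[
\int_I\big|\E\,\Phi\big(S^n(t+n^{-1/3}\,\cdot\,)\big)-\E\,\Phi(S_t)\big|\,dt\to0.
\]
\item[b.] $\E\int_0^T(S^n)^-dt\to0$ and $\E\int_IpS^ndt\to\frac{2\omega}3\int_Ip\rho\,dt$.
\item[c.] For all $x\ne y$, in measure on $I\times\Omega$,
\[
n^{1/3}\big(D^n_{xy}(t,\mu^n(t))-\Delta_{xy}u(t)\big)+\frac{\theta_{xy}}{\gamma(t)}\,\beta(t,S^n(t))\to0.
\]
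\end{enumerate}
\end{theorem}
Part a is a convergence in $L^1(dt)$; we make no claim about an individual time $t$. It implies that state $1$ is overcrowded for a vanishing fraction of $I$, although the expected fines converge to $p\,dt$. Part c gives the first correction to the incentives: the gain from leaving state $1$ exceeds its mean field value by about $n^{-1/3}\beta/\gamma$.

\begin{example}
Let $d=2$, $T=2$, $[a_-,a_+]=[\frac12,\frac32]$, $\ell_{xy}(a)=\frac12(a-1)^2$, $f=(0,1)$, $g=0$, $\mu_0=(\frac12,\frac12)$, and $c=(\frac58,1)$. The constant rates $1$ are strictly feasible. With $w=u_2-u_1$, the limiting system is $\dot\mu_1=1-2\mu_1+w$, $\dot w=2w-1+p$. Define $t_1>0$ by $\cosh2t_1=2$, and let $t_2=T-\frac12\log2$. The solution has $w=\frac12-\frac14e^{2(t-t_1)}$ before $t_1$ and $w=\frac12(1-e^{2(t-T)})$ after $t_2$. On $I=[t_1,t_2]$ it has $w=\frac14$, $\mu_1=\frac58$, $p=\frac12$, $\sigma^2=\frac{15}{16}$, and $\gamma=1$. Both assumptions hold. For every fine satisfying \eqref{cond2}, the mean number of free places over $I$ is asymptotic to $\frac{2\omega}3(\frac{15}{16})^{2/3}n^{1/3}\approx1.49\,n^{1/3}$.
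\end{example}

The hypotheses of Theorem \ref{thm2} are in force in the rest of this section. By Theorem \ref{thm1}, $\sigma_n\to\sigma$ boundedly in measure on $[0,T]\times\Omega$. We prepare the proof by building a comparison flow that has the same jumps as $\mu^n$. Its free capacity follows a truncated form of \eqref{FS}.

\begin{construction}\label{constr}
Fix a Lipschitz function $q>0$ on $[0,T]$ with $q\ge p$, and set $\tilde\rho:=(\sigma^4/(2\gamma q))^{1/3}$. Fix $\delta\in(0,1)$ and a large number $A$. For $z\in\R$ let
\[
\hat z:=(z\vee An^{-1/3})\wedge A,\qquad h'(z):=k(\hat z),\quad h(1):=0,\qquad F:=e^{-h/2}.
\]
The function $h'$ is bounded and Lipschitz, so there is a unique solution of
\[
d\xi=n^{1/3}\sigma_n^2\tilde\rho^{-2}h'(\xi)\,dt-n^{2/3}\tilde\rho^{-1}dM_1,\qquad\xi(0)=1.
\]
The process $\Upsilon:=n^{-2/3}\tilde\rho\,(\xi+\delta)$ satisfies
\[
d\Upsilon=\tilde\beta\,dt-dM_1,\qquad\tilde\beta:=n^{-1/3}\sigma_n^2h'(\xi)/\tilde\rho+(\tilde\rho'/\tilde\rho)\Upsilon.
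\]
Choose $t_0>0$ with $\mu_1<c_1$ on $[0,t_0]$. Let $\nu^0$ go linearly from $\mu^n(0)-\mu_0$ to $\Upsilon(0)e_{12}$ on $[0,t_0]$ and stay constant afterwards. Put $J^0_{1y}:=\dot\nu^0_y$ and $J^0_{xy}:=0$ for $x\ne1$. Finally, set
\[
j_{xy}:=\frac{\theta_{xy}\mu_x}{\gamma\ell''_{xy}},\qquad J_{xy}:=\mu_xa_{xy}+J^0_{xy}+\tilde\beta j_{xy},\qquad\nu:=\mu+\nu^0+M+\int_0^\cdot\tilde\beta\sum_{x,y}j_{xy}e_{xy}\,ds.
\]
\end{construction}
Then \eqref{nu} holds with $\lambda=1$ and $\nu(0)=\mu^n(0)$. Since $\sum_{x,y}\theta_{xy}j_{xy}=1$, we also have
\begin{equation}\label{slack}
\mu_1-\nu_1=\Upsilon\quad\text{on }[t_0,T].
\end{equation}
In the next two proofs, $C$ may depend on $q$ but not on $A$ or $\delta$. We take $A$ large given $q$, and $n$ large given $A$ and $\delta$.

\begin{lemma}\label{lem_xi}
We have $\E\|\xi\|_\infty^2\le C\log^2n$, and
\begin{equation}\label{tails}
\PP(\|\xi\|_\infty>z)\le Cn^{1/3}e^{-z},\qquad\PP\big(\inf_t\xi(t)<-\delta\big)\le Cn^{1/3}e^{-\delta n^{1/3}/(4A)}.
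\end{equation}
Moreover,
\begin{equation}\label{cost}
\limsup_n\E\int_0^T\Big[\frac{\sigma_n^4\,h'(\xi)^2}{2\gamma\tilde\rho^2}+q\tilde\rho\,\xi^+\Big]dt\le\omega\int_0^Tq\tilde\rho\,dt+\frac CA.
\end{equation}
\end{lemma}
{\bf Proof.} The jumps of $\xi$ have size $n^{-1/3}/\tilde\rho$ and total rate $n\sigma_n^2$. Hence, for a function $\varphi$ with a locally Lipschitz derivative, the drift of $\varphi(\xi)$ is
\[
\vartheta_n\big[h'(\xi)\varphi'(\xi)+\tfrac12\overline{\varphi''}\,\big],\qquad\vartheta_n:=n^{1/3}\sigma_n^2/\tilde\rho^2,
\]
where $\overline{\varphi''}$ is an average of $\varphi''$ over points within $Cn^{-1/3}$ of $\xi$.

Let $|z_1-z|\le Cn^{-1/3}$, so that $|\hat z_1-\hat z|\le Cn^{-1/3}\le C\hat z/A$. By \eqref{airy}, $|h'|\le Cn^{1/3}/A$ and $1/\hat z\le C(1+|h'(z)|)$. Therefore
\[
|h(z_1)-h(z)|\le\frac CA,\qquad|h'(z_1)-h'(z)|\le Cn^{-1/3}(1+\hat z^{-2})\le\frac CA\big(1+|h'(z)|\big).
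\]
Also, for a.e.\ $z_1$, the value $h''(z_1)$ is either $0$ or $k'(\hat z_1)<0$. In both cases,
\[
h''(z_1)\ge k'(\hat z_1)\ge\hat z-\omega-h'(z)^2-\frac CA\big(1+h'(z)^2\big).
\]
Using $F'=-Fh'/2$ and $F''=F(h'^2/4-h''/2)$, we obtain, with all functions evaluated at $\xi$,
\begin{align}
\text{drift of }h(\xi)&\ge\tfrac12\vartheta_n\Big[h'^2+\hat\xi-\omega-\frac CA(1+h'^2)\Big],\label{dh}\\
\text{drift of }F(\xi)&\le\vartheta_nF\Big[\frac\omega4-\frac{h'^2}8+\frac CA(1+h'^2)\Big]\le\vartheta_nF\Big[1-\frac{h'^2}9\Big].\notag
\end{align}
The set $\{h'^2\le19\}$ is a fixed compact subset of $(0,\infty)$ on which $F$ is bounded. Off this set, $1-h'^2/9\le-(1+h'^2)/18$. So the drift of $F(\xi)$ is at most $n^{1/3}[C-(1+h'^2)F/C]$. Integrating this bound, and applying the maximal inequality to the nonnegative supermartingale $F(\xi(t))+Cn^{1/3}(T-t)$, we get
\begin{equation}\label{lyap}
\E\int_0^T(1+h'(\xi)^2)F(\xi)\,dt\le C,\qquad\PP\big(\sup_tF(\xi(t))\ge z\big)\le Cn^{1/3}/z.
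\end{equation}
By \eqref{airy}, $F(z)\ge e^{|z|}/C$ for all $z$, and $h'\ge n^{1/3}/(2A)$ on $(-\infty,0]$. This gives \eqref{tails} and the bound on $\E\|\xi\|_\infty^2$. Since $h=-2\log F$, it also gives $\E\|h(\xi)\|_\infty\le C\log n$.

Now apply It\^o's formula to $(\sigma^2/\gamma)h(\xi)$ and divide by $n^{1/3}$. The boundary terms and the term containing the derivative of $\sigma^2/\gamma$ are $O(n^{-1/3}\log n)$. So \eqref{dh} and \eqref{lyap} yield
\begin{equation}\label{cost2}
\limsup_n\E\int_0^T\frac{\sigma^2\sigma_n^2}{2\gamma\tilde\rho^2}\big(h'(\xi)^2+\hat\xi-\omega\big)dt\le\frac CA.
\end{equation}
As $|h'|\to\infty$ we have $F\to\infty$, uniformly in $n$. Thus \eqref{lyap} shows that the variables $h'(\xi)^2$ are uniformly integrable on $[0,T]\times\Omega$. We may therefore replace $\sigma_n$ by $\sigma$ in both \eqref{cost} and \eqref{cost2}. Since $\sigma^4/(2\gamma\tilde\rho^2)=q\tilde\rho$ and $\xi^+\le\hat\xi+CF(\xi)/A$, the bound \eqref{cost} follows. \qed

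\begin{lemma}\label{lem_comp}
For every $\eps>0$ there is a comparison flow with $\lambda=1$, $\nu(0)=\mu^n(0)$, and $\E\|\nu-\mu\|_\infty^2\le C/n$, whose rates $b$ lie on $\Omega_n$ in a fixed compact subset of $(a_-,a_+)$, and such that
\[
\limsup_nn^{2/3}\,\E_n\int_0^T\big[\calG(\nu,b,u)+p(\mu_1-\nu_1)\big]dt\le\omega\int_Ip\rho\,dt+\eps.
\]
\end{lemma}
{\bf Proof.} By Lemma \ref{lem_reg}, $p$ is bounded and upper semicontinuous, so it is a decreasing limit of positive Lipschitz functions. Since $q\tilde\rho=(\sigma^4q^2/(2\gamma))^{1/3}$, we can choose $q$ in Construction \ref{constr} with $\omega\int_0^Tq\tilde\rho\,dt\le\omega\int_Ip\rho\,dt+\eps/2$.

Let $R:=\|\Upsilon\|_\infty+\|M\|_\infty+\|\mu^n(0)-\mu_0\|$. The martingale $M$ is bounded, and integration by parts in the equation for $\xi$ gives $|\xi|\le Cn^{2/3}$. Thus $R$, $\nu$, and $J$ are uniformly bounded. We have $\int_0^t\tilde\beta\,ds=\Upsilon(t)-\Upsilon(0)+M_1(t)$, and $j$ is Lipschitz. Another integration by parts gives
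\[
\|\nu-\mu\|_\infty+\|J^0\|_\infty\le CR.
\]
By \eqref{M} and Lemma \ref{lem_xi}, $\E R^2\le C/n$, and the event
\[
\Omega_n:=\big\{R\le n^{-1/4},\ \inf_t\xi(t)\ge-\delta\big\}
\]
satisfies $\PP(\Omega_n^c)\le e^{-\delta n^{1/3}/(5A)}$. Since $\Lambda_n=o(n^{1/3})$, the quantity $e^{\Lambda_n}\PP(\Omega_n^c)$ is negligible.

On $\Omega_n$, \eqref{slack} gives $\nu_1\le c_1$ on $[t_0,T]$. The other inequalities $\kappa\le\nu_x\le c_x$ hold because $\mu$ satisfies them strictly. Moreover, on $\Omega_n$,
\[
b_{xy}-a_{xy}=\frac{\tilde\beta j_{xy}+J^0_{xy}+(\mu_x-\nu_x)a_{xy}}{\nu_x}=n^{-1/3}\frac{\sigma_n^2h'(\xi)}{\tilde\rho}\,\frac{j_{xy}}{\nu_x}+O(R).
\]
In particular $\|b-a\|\le C/A$, so $b$ stays in a compact subset of $(a_-,a_+)$. We have $\Delta_{xy}u=-\ell'_{xy}(a_{xy})$ and $\sum_{x,y}\ell''_{xy}j_{xy}^2/\mu_x=1/\gamma$. Hence Taylor's formula gives
\[
\calG(\nu,b,u)\le\Big(1+\frac CA\Big)n^{-2/3}\frac{\sigma_n^4\,h'(\xi)^2}{2\gamma\tilde\rho^2}+CAR^2.
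\]
Finally, $p=0$ on $[0,t_0]$, so $0\le p(\mu_1-\nu_1)\le n^{-2/3}q\tilde\rho\,(\xi^++\delta)$ on $\Omega_n$. Apply \eqref{cost} with $A$ large and $\delta$ small. \qed

\begin{proposition}\label{prop_up}
With $X_n$ as in \eqref{gaps}, we have $\E\int_0^T(S^n)^-dt\to0$ and
\begin{equation}\label{upper}
\limsup_n\Big(n^{2/3}X_n+\E\int_Ip\,(S^n)^+dt\Big)\le\omega\int_Ip\rho\,dt.
\end{equation}
\end{proposition}
{\bf Proof.} We apply Lemma \ref{lem_dual} to the flow of Lemma \ref{lem_comp}. The first task is to control the terms containing $\zeta$. Work on $\Omega_n$ and write $\calG'=\calG(\nu,b,u^n)$. Since $b$ is uniformly interior, $G_{xy}(b_{xy},w)\ge|w|/C-C$. Together with \eqref{osc} this gives $\|u^n\|\le C(1+\calG')$. The definition of $\chi$ gives $\zeta\le\|u^n\|+2\chi$. Therefore
\[
\zeta^2=\chi\,(\|u^n\|+\zeta)\le C\chi\,(1+\calG'+\chi).
\]
If $\calG'+\chi\le1$, then $\zeta^2\le C\chi$. Otherwise $\zeta\le C(\chi+\sqrt{\chi\calG'})$. In either case, by Young's inequality, the integrand containing $\zeta$ in Lemma \ref{lem_dual}, multiplied by its constant, is at most
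\[
\calG'+C\chi+C\sqrt\chi\,\|\mu^n-\nu\|.
\]
The term $\calG'$ cancels against the left side of the lemma. By \eqref{apriori}, $\E\int\chi\,dt\le C\Lambda_n/n=o(n^{-2/3})$. By \eqref{X} and the Cauchy--Schwarz inequality, all the remaining error terms add up to at most
\[
o(n^{-2/3})+o(n^{-1/3})(X_n+1/n)^{1/2}.
\]

On $\Omega_n$ we have $(\mu^n-\nu)\cdot\pi^n\ge n^{-2/3}(S^n)^-\pi^n_1$. Put $N_n:=\E\int_0^T(S^n)^-\pi^n_1dt$. By \eqref{cond2} there are $\eps_n\to0$ with $\underline\pi^n(\eps_nn^{-2/3})\ge1/\eps_n$, and so
\begin{equation}\label{over}
\E\int_0^T(S^n)^-dt\le\eps_n(T+N_n).
\end{equation}
Also, $\int(\mu-\mu^n)\cdot dP=n^{-2/3}\int_IpS^ndt$, and $p$ is bounded. Multiplying the inequality of Lemma \ref{lem_dual} by $n^{2/3}$, we arrive at
\[
n^{2/3}X_n+N_n+\E\int_Ip\,(S^n)^+dt\le\omega\int_Ip\rho\,dt+\eps+o(1)\big(1+n^{2/3}X_n+N_n\big).
\]
Thus $n^{2/3}X_n$ and $N_n$ are bounded. The claims follow from \eqref{over} and the arbitrariness of $\eps$. \qed

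\noi{\bf Proof of Theorem \ref{thm2}.} Define
\begin{gather*}
Y^n:=n^{2/3}(\mu_1-\mu^n_1),\qquad\alpha^n:=n^{1/3}(a^n-a),\\
\psi^n:=n^{1/3}\sum_{x,y}\theta_{xy}a_{xy}(\mu^n_x-\mu_x),\qquad B^n:=\psi^n+\sum_{x,y}\theta_{xy}\mu^n_x\alpha^n_{xy}.
\end{gather*}
Then $Y^n=S^n$ on $I$, and
\begin{equation}\label{Y}
dY^n=n^{1/3}B^ndt-n^{2/3}dM_1.
\end{equation}
By \eqref{X} and \eqref{upper}, the processes $\alpha^n$, $\psi^n$, $B^n$, and the drift of $\psi^n$ are bounded in $L^2([0,T]\times\Omega)$.

{\bf Occupation measures:} Let $Q^n$ be the image of the measure $dt\otimes\PP$ on $I\times\Omega$ under $(t,\psi^n,Y^n,\alpha^n)$. These measures are tight, since $\E\int_Ip|Y^n|dt$ is bounded and $p>0$ on $I$. Let $Q$ be the limit along a subsequence. Denote its coordinates by $(t,\psi,Y,\alpha)$ and put $B:=\psi+\sum_{x,y}\theta_{xy}\mu_x(t)\alpha_{xy}$. By Proposition \ref{prop_up}, $Y\ge0$ under $Q$.

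The jumps of $Y^n$ have size $n^{-1/3}$, and those of $\psi^n$ are $O(n^{-2/3})$. So for $\varphi\in C_c^\infty(\R^2)$, the drift of $\varphi(\psi^n,Y^n)$ equals
\[
n^{1/3}\big[B^n\partial_2\varphi+\tfrac12\sigma_n^2\partial_2^2\varphi\big](\psi^n,Y^n)
\]
plus a term that is bounded in $L^1$. Multiply by a function $\phi\in C^1([0,T])$, integrate by parts in time, and divide by $n^{1/3}$. This gives
\[
\E\int_0^T\phi(t)\big[B^n\partial_2\varphi+\tfrac12\sigma_n^2\partial_2^2\varphi\big](\psi^n,Y^n)\,dt\to0.
\]
The bracket is bounded in $L^2$, so the same limit holds for every $\phi\in L^2([0,T])$, and in particular for continuous functions multiplied by $\1_I$. Pass to the limit, and let $\E'$ denote conditional expectation under $Q$ given $(t,\psi)$. Using a countable dense family of product test functions, we find that for a.e.\ $(t,\psi)$,
\begin{equation}\label{stat}
\E'\big[B\varphi'(Y)+\tfrac12\sigma^2(t)\varphi''(Y)\big]=0\qquad\text{for all }\varphi\in C_c^\infty(\R).
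\end{equation}

{\bf Identification:} By Taylor's formula, $n^{2/3}\calG(\mu^n,a^n,u)$ is a sum of the terms $\frac12(\alpha^n_{xy})^2$ with nonnegative weights that converge in measure to $\mu_x\ell''_{xy}$. By Fatou's lemma, along the subsequence,
\begin{equation}\label{lsc}
\liminf_nn^{2/3}X_n\ge\int\frac12\sum_{x,y}\mu_x\ell''_{xy}\alpha_{xy}^2\,dQ,\qquad\liminf_n\E\int_Ip\,(S^n)^+dt\ge\int pY\,dQ.
\end{equation}
In particular, both integrals are finite. Completing the square,
\[
\frac12\sum_{x,y}\mu_x\ell''_{xy}\alpha_{xy}^2=\frac{(B-\psi)^2}{2\gamma}+\frac12\sum_{x,y}\mu_x\ell''_{xy}\Big(\alpha_{xy}-\frac{\theta_{xy}(B-\psi)}{\gamma\ell''_{xy}}\Big)^2.
\]
By \eqref{stat} and Lemma \ref{lem_a}, we have $\E'B=0$ and
\[
\E'\Big[\frac{(B-\psi)^2}{2\gamma}+pY\Big]=\frac{\psi^2}{2\gamma}+\E'\Big[\frac{B^2}{2\gamma}+pY\Big]\ge\omega p\rho.
\]
The time marginal of $Q$ is the Lebesgue measure on $I$. So the two integrals in \eqref{lsc} sum to at least $\omega\int_Ip\rho\,dt$. In view of \eqref{upper}, all these inequalities are equalities. Hence, under $Q$,
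\begin{equation}\label{Q}
\psi=0,\qquad B=\beta(t,Y),\qquad\alpha_{xy}=\frac{\theta_{xy}\,\beta(t,Y)}{\gamma\ell''_{xy}},
\end{equation}
and, given $t$, the variable $Y$ has the law of $S_t(0)$. This determines $Q$, so the full sequence converges.

By \eqref{upper}, both sequences in \eqref{lsc} converge to their lower bounds. Together with Proposition \ref{prop_up}, this proves part b. Since $\beta$ is continuous on $I\times(0,\infty)$, \eqref{Q} shows that $\ell''_{xy}\alpha^n_{xy}-\theta_{xy}\beta(t,S^n)/\gamma\to0$ in measure on $I\times\Omega$. Outside a set of vanishing measure $a^n$ is interior, and there $D^n_{xy}-\Delta_{xy}u=\ell'_{xy}(a_{xy})-\ell'_{xy}(a^n_{xy})$. This proves part c.

{\bf Convergence of the process:} Let $\tau$ be uniform on $I$ and independent of the game. Let $\varsigma_n\in\{-1,1\}$ be the sign of the difference in part a at $t=\tau$. For $s\in\R$ put $\tau_n(s):=\tau+n^{-1/3}s$ and $\calY^n(s):=Y^n(\tau_n(s))$. By the last claim of Lemma \ref{lem_reg}, $S^n(\tau_n(\cdot))-\calY^n\to0$ locally uniformly, a.s. Writing $\bar\Phi(t)=\E\,\Phi(S_t)$, it therefore suffices to show that
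\begin{equation}\label{goal}
\E\big[\varsigma_n\big(\Phi(\calY^n|_{\R_+})-\bar\Phi(\tau)\big)\big]\to0.
\end{equation}
Set $B^n=\sigma_n=0$ outside $[0,T]$. By \eqref{Y}, for $s\ge s_0$,
\[
\calY^n(s)-\calY^n(s_0)=\int_{s_0}^sB^n(\tau_n(s'))\,ds'+\sigma(\tau)\big(\calW^n(s)-\calW^n(s_0)\big).
\]
Here, given $\tau$, the process $\calW^n-\calW^n(s_0)$ is a martingale with jumps $O(n^{-1/3})$ and predictable quadratic variation $\int_{s_0}^s\sigma_n^2(\tau_n(s'))\sigma^{-2}(\tau)\,ds'$, which tends to $s-s_0$ in $L^1$.

Translation is continuous in $L^1(\R)$, so for fixed $s$ the law of $\tau_n(s)$ converges to that of $\tau$ in total variation. Hence $(\tau,\calY^n(s),B^n(\tau_n(s)))$ converges in law to $(t,Y,\beta(t,Y))$ under $Q/|I|$. Also, $\E|B^n(\tau_n(s))|^2\le C$ for all $s$ and $n$. By these facts and the martingale central limit theorem \cite[Theorem 7.1.4]{EK}, the sequence $(\tau,\varsigma_n,\calY^n,\calW^n-\calW^n(0))$ is tight. Every limit $(\tau,\varsigma,\calY,\calW)$ has continuous paths, and the increments of $\calW$ after any time are Brownian and independent of $\tau$, $\varsigma$, and the past. Given $\tau=t$, each $\calY(s)$ has the law of $S_t(0)$.

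To identify the drift, let $\beta_N$ equal $(\beta\wedge N)\vee(-N)$ for $z>0$ and $N$ for $z\le0$. This function is bounded and continuous on $I\times\R$. By uniform integrability, for each $s$,
\[
\lim_n\E\big|B^n(\tau_n(s))-\beta_N(\tau,\calY^n(s))\big|=\frac1{|I|}\int|\beta-\beta_N|(t,Y)\,dQ,
\]
and the right side tends to zero as $N\to\infty$. Thus $\calY$ solves \eqref{FS} with $t=\tau$ on all of $\R$.

Since $\beta(t,\cdot)$ decreases on $(0,\infty)$, pathwise uniqueness holds among solutions that are positive at a.e.\ time. So, given $(\tau,\varsigma,\calY(-N))$, the process $\calY$ on $[-N,\infty)$ is the diffusion \eqref{FS} started from $\calY(-N)$. Given $\tau$, this starting point has the invariant law. By the spectral gap,
\[
\E\big[\Phi(\calY|_{\R_+})\,\big|\,\tau,\varsigma,\calY(-N)\big]\to\bar\Phi(\tau)\quad\text{in $L^1$ as }N\to\infty.
\]
Therefore $\E[\varsigma(\Phi(\calY|_{\R_+})-\bar\Phi(\tau))]=0$ for every limit, which proves \eqref{goal}. \qed

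\section{Necessity of the growth conditions}\label{sec4}

\begin{theorem}\label{thm3}
Let Assumptions \ref{ass1} and \ref{ass2} hold, and let $\pi^n_x(\eta)=K_n(\eta_x-c_x)^+$ with $K_n\ge1$.
\begin{enumerate}
\item[a.] The conclusions of Theorem \ref{thm1} hold if and only if $K_n\to\infty$ and $\log K_n=o(n)$.
\item[b.] The conclusions of Theorems \ref{thm1} and \ref{thm2} hold together if and only if $K_n/n^{2/3}\to\infty$ and $\log K_n=o(n^{1/3})$.
\end{enumerate}
\end{theorem}
{\bf Proof.} The stated conditions imply \eqref{cond1} and \eqref{cond2}, respectively. For the converses, suppose that the conclusions of Theorem \ref{thm1} hold. Then
\begin{equation}\label{mass}
\E\int_0^T\pi^n_1dt=K_n\,\E\int_0^T(\mu^n_1-c_1)^+dt\to\int_Ip\,dt\in(0,\infty).
\end{equation}
By \eqref{LLN}, this forces $K_n\to\infty$. If Theorem \ref{thm2}.b also holds, it forces $K_n/n^{2/3}\to\infty$.

We turn to the upper restrictions. Note that $c_1<1$, because $\mu_1$ reaches $c_1$. The total jump rate is at most $Cn$, and while $\mu^n_1<c_1+1/n$ the rate of entries into state $1$ is at least $n/C$. From such a position, with probability at least $1/C$ the next jump is an entry and occurs within time $1/n$. From any position, with probability at least $1/C$ there is no jump for a time $1/n$. If at most $m$ places are free at time $t$, then at most $m+1$ consecutive entries bring the fine to at least $K_n/n$. Hence, for integers $m\ge0$ with $t+(m+2)/n\le T$,
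\[
\E\int_0^T\pi^n_1ds\ge\frac{K_n}{n^2}\,C^{-(m+2)}\,\PP\big(n(c_1-\mu^n_1(t))\le m\big).
\]
The left side is bounded, by \eqref{mass}.

Suppose that $\log K_n\ge\delta n$ along a subsequence, for some $\delta>0$. Take $t\in I$ and $m=\lceil\eps n\rceil$ with $\eps$ small. Then $\PP(c_1-\mu^n_1(t)\le\eps)\to0$, which contradicts \eqref{LLN}. Suppose instead that $\log K_n\ge\delta n^{1/3}$ along a subsequence. With $m=\lceil\eps n^{1/3}\rceil$ and $\eps$ small, we get $\PP(S^n(t)\le\eps)\to0$ for every $t\in I$. This contradicts Theorem \ref{thm2}.a, because $\PP(S_t(0)<\eps)>0$. \qed

\appendix
\section{Technical lemma}

\begin{lemma}\label{lem_a}
Let $\sigma,\gamma,p>0$ and $\rho=(\sigma^4/(2\gamma p))^{1/3}$. Let $Y\ge0$ and $B$ be random variables with $\E[Y+B^2]<\infty$, such that $\E[B\varphi'(Y)+\frac12\sigma^2\varphi''(Y)]=0$ for all $\varphi\in C_c^\infty(\R)$. Then $\E B=0$ and
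\[
\E\big[B^2/(2\gamma)+pY\big]\ge\omega p\rho.
\]
If equality holds, then $Y/\rho$ has density $\Ai(z-\omega)^2/\Ai'(-\omega)^2$ on $(0,\infty)$, and $B=\sigma^2k(Y/\rho)/\rho$ a.s.
\end{lemma}
{\bf Proof.} Let $m$ be the law of $Y$, and let $m_B(dz)=\E[B;Y\in dz]$, which is a finite signed measure. The hypothesis says that the distribution $\frac12\sigma^2m'-m_B$ is constant on $\R$. Testing it against $\varphi(\cdot/N)$ and letting $N\to\infty$ shows that the constant is zero. Thus $m$ has a density of bounded variation, which we also denote by $m$. Since $m_B\ll m$, this density belongs to $W^{1,1}(\R)$. It vanishes on $(-\infty,0]$. It follows that
\[
\E B=\frac{\sigma^2}2\int m'\,dz=0,\qquad\E[B\,|\,Y]=\frac{\sigma^2m'(Y)}{2m(Y)}.
\]
As $\E B^2<\infty$, the function $\phi=\sqrt m$ belongs to $H^1_0(0,\infty)$, and
\[
\E\Big[\frac{B^2}{2\gamma}+pY\Big]=\frac{\E\big(B-\E[B\,|\,Y]\big)^2}{2\gamma}+\int_0^\infty\Big(\frac{\sigma^4}{2\gamma}\phi'^2+pz\phi^2\Big)dz.
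\]
After rescaling $z$ by $\rho$, the integral is $p\rho$ times the Rayleigh quotient of $-d^2/dz^2+z$ on $(0,\infty)$ with a Dirichlet condition at $0$. The lowest eigenvalue of this operator is $\omega$. It is simple, with eigenfunction $\Ai(z-\omega)$. The inequality and the equality case follow. \qed

\end{document}
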